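\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pf}{\textbf{Proof:} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Ridge-Free Frequency Diverse Arrays in Dense Random Scenes: Limiting Cram\'er-Rao Bound and Asymptotic Bayesian D-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $N$-element frequency diverse array (FDA) when the number of targets is proportional to $N$. The targets are off-grid, independent, and uniform in direction sine and range, with isotropic amplitudes over a fixed number of snapshots. A sequence of arrays is called ridge-free if $N$ times the mean fourth power of its beampattern tends to zero. The random FDA with growing bandwidth is an example. For every ridge-free sequence with a limiting position-carrier profile, we find the exact limit of a target's normalized Cram\'er-Rao bound below an explicit critical load. The limit is given by a Student-$t$ scatter matrix of the profile. From the critical load on, the normalized bound diverges. For band-limited carriers, we then compare all FDAs by the expected log-determinant of the Fisher information with an isotropic Gaussian prior. Among arrays with the same profile, this criterion is asymptotically maximal if and only if the arrays are ridge-free. For a prescribed symmetric carrier histogram and growing bandwidth, it is asymptotically maximized by giving the largest frequency offsets to the central elements, with random signs and jitter.
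\end{abstract}

\begin{IEEEkeywords}
Frequency diverse array, Cram\'er-Rao bound, beampattern, random matrices, optimal design.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{frequency} diverse array (FDA) gives its elements different carriers, so that its response depends on range as well as direction \cite{antonik}. If the carriers increase linearly along the array, the beampattern has a ridge along which the two coordinates cannot be separated. Receiving all carriers at all elements removes the ridge, at the cost of many more channels \cite{sammartino}.

Liu, Ruan, Wang, and Nehorai \cite{liu} kept one channel per element and drew the carriers at random. They showed that this random FDA (RFDA) has a thumbtack-like beampattern. They also expressed its Cram\'er-Rao bound (CRB) through a projection that depends on all the targets. This leaves three questions. How accurate is the array when the scene is crowded? Which property of the beampattern is responsible? Could another assignment of the carriers do better?

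Known results do not answer these questions. The recovery guarantees in \cite{liu} and \cite{huang} assume on-grid targets, as do recent linear-sparsity guarantees for subsampled unitary matrices \cite{chen}. Classical large-array limits of the CRB fix the number of targets \cite{stoica}. Eigenvalue bounds for the Fisher information are known for separated sources \cite{dacosta}, and its distribution is known under unitarily invariant random compression \cite{pakrooh}. Spectra of random Vandermonde matrices \cite{ryan} and random subframes \cite{haikin} describe amplitude estimation at known positions.

In this work, an $N$-element array observes $K\approx\kappa N$ independent, uniformly placed, off-grid targets with isotropic amplitudes. The number $L$ of snapshots is fixed. Our contributions are the following.

\begin{enumerate}
\item We introduce the \emph{ridge index}, a normalized fourth moment of the beampattern. If it vanishes and the position-carrier pairs have a limiting profile, we find the exact limit of the CRB below a critical load, and prove divergence from that load on (Theorem \ref{th:crb}). This covers the three carrier laws of \cite{liu} with growing bandwidth.

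\item For every band-limited FDA, we bound the loss in the Bayesian D-criterion from both sides by the ridge index. Among arrays with a given profile, a vanishing index is necessary and sufficient for asymptotic optimality (Theorem \ref{th:info}).

\item For this criterion and growing bandwidth, we find an asymptotically optimal assignment of any symmetric band-limited carrier histogram. It strictly beats independent assignment unless the limiting offsets all have one magnitude (Theorem \ref{th:design}).

\item We show that the limit is approached at high signal-to-noise ratio (SNR) by a linear tracking update for band-limited carriers, and by maximum likelihood (ML) for RFDAs with continuous carriers and Gaussian amplitudes.
\end{enumerate}

Several of our tools are known. The resolvent method and the form of the information formula come from the theory of deterministic equivalents \cite{hachem}. We also use the Lindeberg replacement argument \cite{korada}. Concentration of quadratic forms is sufficient \cite{baizhou}, and in a suitable form necessary \cite{yaskov}, for the Marchenko-Pastur law. The latter result is the closest relative of Theorem \ref{th:info} that we know. Here each target contributes several dependent columns with different weights, and the condition is read from the beampattern. The scatter equations that we obtain, and their existence condition, were studied in robust statistics by Kent and Tyler \cite{kent}. To our knowledge, their link with the multi-target CRB is new.

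Section \ref{sec:model} gives the model, and Section \ref{sec:beam} defines the ridge index. Section \ref{sec:perf} contains the main theorems. Estimators are treated in Section \ref{sec:proc}, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\textit{Notations}: $j=\sqrt{-1}$ and $\sinc x=\sin(\pi x)/(\pi x)$. $\E$ and $\V$ are expectation and variance, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. A scalar added to a matrix multiplies the identity. For $z=(x,y)^T$ we write $\bar z=(1,x,y)^T$, with coordinates numbered from $0$.

\section{Signal Model}
\label{sec:model}

Element $n=0,\dots,N-1$ has carrier $f_c+m_n\Delta f$, where $m_n$ is real. Let $\tilde n=n-(N-1)/2$, and let $M>0$ be the bandwidth scale. We use the narrowband far-field model of \cite{liu}. A target has position $t=(q,p)$, where $q$ is proportional to the direction sine and $p$ is the range in units of $c/(2\Delta f)$. The $L$ samples of element $n$ are
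\begin{equation}
Y_n=\sum_{k=1}^K e^{j\theta_n(t_k)}s_k+\text{noise},\qquad \theta_n(t)=2\pi(\tilde nq+m_np),
\end{equation}
where $s_k\in\mathbb C^L$ is unknown and the noise samples are i.i.d. $\mathcal{CN}(0,\sigma^2)$.

\emph{Scene.} The $t_k$ are uniform on $[0,1]^2$, the vectors $\omega_k=s_k/\|s_k\|$ are uniform on the unit sphere of $\mathbb C^L$, and all are independent. The norms $\|s_k\|>0$ are arbitrary. Limits are taken with $L$ fixed, $N\to\infty$, and $K/N\to\kappa\in(0,\infty)$.

\emph{Profile.} Put $z_n=(x_n,y_n)^T=(\tilde n/N,\,m_n/M)^T$. A sequence of arrays has \emph{profile} $\mu$ if the empirical law of the $z_n$ converges weakly to $\mu$, and its second moments converge to the finite second moments of $\mu$. The $x$-marginal of $\mu$ is uniform on $[-\frac12,\frac12]$, so $\mu$ has no atoms. An array is \emph{band-limited} if all $|m_n|\le M/2$.

\emph{Fisher information.} We measure position in resolution cells, $\xi_k=(Nq_k,Mp_k)^T$. Each target has $D=2L+2$ real parameters, whose increments we normalize as $\delta_k=(u_k,v_k)=(ds_k,\,2\pi\|s_k\|d\xi_k)$. The derivative of the noiseless data, divided by $\sqrt N$, is
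\begin{equation}
\label{eq:T}
\delta_k\longmapsto\Big(N^{-1/2}e^{j\theta_n(t_k)}\big[u_k+j(v_k^Tz_n)\omega_k\big]\Big)_n .
\end{equation}
Compose this real-linear map with the isometry $y\mapsto(y,y^*)/\sqrt2$, and call the resulting $2LN\times D$ matrix $T_k$. With $\mathbf T=[T_1,\dots,T_K]$, the Fisher information matrix of $\delta=(\delta_k)_k$ is the real matrix $(2N/\sigma^2)\mathbf T^H\mathbf T$.

Define the $2\times2$ matrix $J_k$ by $v^TJ_kv=\min\{\|\mathbf T\delta\|^2:v_k=v\}$. The CRB of $\xi_k$, with all other parameters unknown, is
\begin{equation}
\label{eq:crb}
\mathrm{CRB}_k=\frac{\sigma^2}{8\pi^2N\|s_k\|^2}\,J_k^{-1}.
\end{equation}
It is infinite if $J_k$ is singular. This is the conditional CRB used in \cite{liu}, with no large-$L$ approximation. The law of $J_k$ depends neither on $k$ nor on the target powers.

\section{The Ridge Index of the Beampattern}
\label{sec:beam}

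The beampattern is $\beta(t)=N^{-1}\sum_ne^{j\theta_n(t)}$. For independent uniform positions $t,t'$, every FDA has $\E|\beta(t-t')|^2=1/N$. The second moment therefore cannot distinguish a ridge from a sidelobe floor, and we turn to the fourth.

\begin{definition}
The \emph{ridge index} is $\varrho=N\,\E|\beta(t-t')|^4$. A sequence of arrays is \emph{ridge-free} if $\varrho\to0$.
\end{definition}

Expanding the fourth power gives
\begin{equation}
\label{eq:energy}
\varrho=N^{-3}\sum_{n_1+n_2=n_3+n_4}\sinc^2(m_{n_1}+m_{n_2}-m_{n_3}-m_{n_4}).
\end{equation}
For integer carriers, this is the normalized additive energy \cite{taovu} of the points $(n,m_n)$. If $bN$ consecutive elements have linearly spaced carriers, then $\varrho\ge2b^3/3$. Thus a linear FDA is not ridge-free, and neither is an array made of a bounded number of contiguous linear subarrays.

\begin{lemma}
\label{le:rfda}
If the carriers are independent and $\Pr\{a\le m_n<a+1\}\le Q$ for all $a$ and $n$, then $\E\varrho\le2/N+3Q$.
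\end{lemma}

\pf At most $2N^2$ terms of (\ref{eq:energy}) have $\{n_1,n_2\}=\{n_3,n_4\}$. There are at most $N^3$ other terms, and in each of them some index occurs exactly once. Conditioning on the other carriers bounds the mean of that term by $Q\sum_{i\in\mathbb Z}\sup_{[i,i+1)}\sinc^2\le7Q/3$. \done

Theorems \ref{th:crb} and \ref{th:info} are stated for deterministic arrays. If random carriers satisfy their hypotheses in probability, the conclusions hold in probability, by passing to almost surely convergent subsequences.

\section{Performance Analysis}
\label{sec:perf}

\subsection{Cram\'er-Rao Bound}

Let $\lambda$ be the largest mass that $\mu$ gives to a straight line. The maximum exists because distinct lines meet in $\mu$-null sets. Define
\begin{equation}
\kappa_c=\min\Big\{\frac L{L+1},\,2L(1-\lambda)\Big\},\qquad \nu=1-\frac{L+1}L\kappa,\qquad \alpha=\frac{2L}\kappa-2 .
\end{equation}

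\begin{theorem}
\label{th:crb}
Consider a ridge-free sequence of FDAs with profile $\mu$, and the random scene of Section \ref{sec:model}.

(a) If $\kappa<\kappa_c$, there is exactly one pair $b\in\mathbb R^2$, $\Sigma\succ0$ such that, with $r(z)=(z-b)^T\Sigma^{-1}(z-b)$,
\begin{equation}
\label{eq:student}
\int\frac{\alpha+2}{\alpha+r(z)}(z-b)\,d\mu=0,\qquad \int\frac{\alpha+2}{\alpha+r(z)}(z-b)(z-b)^Td\mu=\Sigma .
\end{equation}
For each $k$,
\begin{equation}
\label{eq:law}
\frac{8\pi^2N\|s_k\|^2}{\sigma^2}\,\mathrm{CRB}_k\longrightarrow(\nu\Sigma)^{-1}\quad\text{in probability.}
\end{equation}

(b) If $\kappa\ge\kappa_c$, the smallest eigenvalue of $J_k$ tends to zero in probability, so the left side of (\ref{eq:law}) diverges.
\end{theorem}

\pf See Appendices \ref{ap:conc}--\ref{ap:crb}. \done

\textit{Remarks}: For a single target, $J_1$ is the covariance matrix of the points $z_n$. A crowd changes this in two ways. The factor $\nu$ says that every other target uses up $1+1/L$ elements. In addition, the covariance is replaced by $\Sigma$. Equations (\ref{eq:student}) are the likelihood equations for fitting to $\mu$ a Student-$t$ law with $\alpha$ degrees of freedom. Outlying elements, which are the most useful for one target, are discounted the most.

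The first term of $\kappa_c$ is the usual parameter count \cite{hochwald}. The second is the existence condition of \cite{kent}. Counts of points on hyperplanes also appear in algebraic rank conditions for toric varieties \cite{laface}. Here the second term shows that crowding can couple direction and range again. For example, let $90\%$ of the elements follow a linear ramp with independent uniform jitter of width $\sqrt M$, let the others be uniform over the band, and let $M\to\infty$. The array is ridge-free, and its normalized single-target CRB stays bounded. For $L=1$, however, the normalized CRB diverges from $\kappa=0.2$ on. This does not happen for the RFDA.

\begin{corollary}
\label{co:rfda}
Let the carriers be i.i.d. and centered: discrete uniform on $M$ unit-spaced values, continuous uniform of width $M$, or Gaussian with standard deviation $M$. If $M\to\infty$ at any rate, then (\ref{eq:law}) holds for every $\kappa<L/(L+1)$, and $\Sigma$ is diagonal.
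\end{corollary}

\pf Lemma \ref{le:rfda} gives $\varrho\to0$ in probability. By the law of large numbers, the profile is a product of two continuous symmetric laws, so $\lambda=0$. The profile is invariant under $x\mapsto-x$ and under $y\mapsto-y$. Uniqueness in (\ref{eq:student}) forces $b=0$ and $\Sigma_{xy}=0$. \done

For uniform carriers, $\Sigma=\varsigma I$, where $\varsigma$ solves
\[
\iint_{[-1/2,1/2]^2}\frac{\alpha+2}{\alpha+(x^2+y^2)/\varsigma}\,dx\,dy=1 .
\]
For small loads, expanding (\ref{eq:student}) in $1/\alpha$ shows that the range CRB exceeds its single-target value by the factor $1+\kappa[1+(1+\chi)/(2L)]+O(\kappa^2)$. Here $\chi$ is the kurtosis of the limiting carrier law. For $L=1$, the coefficient of $\kappa$ is $2.4$ for uniform carriers and $3$ for Gaussian carriers.

\subsection{Information Loss and the Ridge Index}

We now compare arbitrary FDAs. Give $\delta$ an isotropic Gaussian prior with variance $\sigma^2/(2N\eta)$ per coordinate, where $\eta>0$ is fixed. The Bayesian D-criterion is
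\begin{equation}
\cI=\E\log\det(I+\mathbf T^H\mathbf T/\eta).
\end{equation}
It is twice the mutual information between $\delta$ and the linearized data, given the nominal scene.

Call a target \emph{ideal} if its phases $\theta_n(t_k)$ in (\ref{eq:T}) are replaced by $N$ independent uniform phases. Otherwise call it \emph{actual}. Let $\cI^{\rm id}$ be the criterion for $K$ ideal targets with the same $z_n$. With $\phi(x)=x-1-\log x$, define
\begin{equation}
\label{eq:Phi}
\Phi(\mu)=\min_{a>0,\;A\succ0}\Big\{2L\int\log\Big(1+\frac\kappa{2L}\big[(2L-1)a+\bar z^TA\bar z\big]\Big)d\mu+\kappa(2L-1)\phi(\eta a)+\kappa\tr\phi(\eta A)\Big\},
\end{equation}
where $A$ is a real symmetric $3\times3$ matrix.

\begin{theorem}
\label{th:info}
There are $c,C>0$, depending only on $L,\eta,\kappa$, such that every band-limited FDA with $\kappa/2\le K/N\le2\kappa$ satisfies
\begin{equation}
\label{eq:twosided}
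cN\varrho-C\;\le\;\cI^{\rm id}-\cI\;\le\;CN\sqrt\varrho .
\end{equation}
For a band-limited sequence with profile $\mu$, we have $\cI^{\rm id}/N\to\Phi(\mu)$. Consequently $\limsup\cI/N\le\Phi(\mu)$, and $\cI/N\to\Phi(\mu)$ if and only if the sequence is ridge-free.
\end{theorem}

\pf See Appendix \ref{ap:info}. \done

\subsection{Optimal Carrier Assignment}

Theorem \ref{th:info} reduces the design of the carriers to the choice of a profile. Let $\gamma$ be a symmetric law on $[-\frac12,\frac12]$, and let $g$ be the nondecreasing quantile function of $|y|$ under $\gamma$. Let $\mu_\gamma$ be the law of $(x,\epsilon g(1-2|x|))$, with $x$ uniform and $\epsilon$ an independent fair sign. Define the \emph{reversed RFDA} by
\begin{equation}
\label{eq:reversed}
m_n=\epsilon_n(M-\sqrt M)\,g(1-2|x_n|)+\sqrt M\,\zeta_n,
\end{equation}
where the fair signs $\epsilon_n$ and the uniform variables $\zeta_n\in[-\frac12,\frac12]$ are independent. For uniform $\gamma$, its profile is the diamond $|x|+|y|=\frac12$.

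\begin{theorem}
\label{th:design}
Fix $L$, $\eta$, $\kappa$, and $\gamma$ as above, and let $M\to\infty$.

(a) Every band-limited sequence whose histogram of the $y_n$ tends to $\gamma$ satisfies $\limsup\cI/N\le\Phi(\mu_\gamma)$. For the reversed RFDA, the histogram tends to $\gamma$ and $\cI/N\to\Phi(\mu_\gamma)$ in probability.

(b) The product profile, which results from independent assignment, has a strictly smaller value of $\Phi$ unless $|y|$ is constant under $\gamma$.

(c) Let $\gamma_e$ be uniform on $\{-\frac12,\frac12\}$. Every band-limited sequence, whatever its histogram, satisfies $\limsup\cI/N\le\Phi(\mu_{\gamma_e})$.
\end{theorem}

\pf By passing to subsequences we may assume that a profile $\mu$ exists. By Theorem \ref{th:info}, it suffices for the upper bounds to compare values of $\Phi$.

Appendix \ref{ap:info} shows that the minimum in (\ref{eq:Phi}) is attained with $A=(\eta+H_\eta)^{-1}$, where $H_\eta$ is the unique solution of (\ref{eq:fp}). For $\mu_\gamma$, this matrix is diagonal by symmetry. Use the same minimizer as a trial point for $\mu$. This gives
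\[
\Phi(\mu)-\Phi(\mu_\gamma)\le2L\int f(x^2,y^2)\,d(\mu-\mu_\gamma),\qquad f(u,v)=\log(c_0+c_1u+c_2v),
\]
with $c_0,c_1,c_2>0$. For $\gamma=\gamma_e$, the right side is nonpositive because $y^2\le\frac14$. This proves (c).

In (a), let $F$ and $F_\gamma$ be the distribution functions of $(x^2,y^2)$ under $\mu$ and $\mu_\gamma$. They have the same marginals $F_1,F_2$. Integration by parts turns the integral into $\iint\partial_u\partial_vf\,(F-F_\gamma)\,du\,dv$. Now $\partial_u\partial_vf<0$, and $F\ge\max(F_1+F_2-1,0)=F_\gamma$ by Fr\'echet's bound. This gives the inequality in (a). If $F=F_1F_2$, then $F>F_\gamma$ wherever both marginals lie in $(0,1)$, which gives (b).

Finally, (\ref{eq:reversed}) is band-limited for $M\ge1$ and has profile $\mu_\gamma$ in probability. It is ridge-free by Lemma \ref{le:rfda} with $Q=M^{-1/2}$, so Theorem \ref{th:info} applies. \done

The profile $\mu_\gamma$ and the product profile have the same covariance. The gain in (b) is therefore invisible in the single-target CRB. For range accuracy, there is also an optimum for individual targets.

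\begin{corollary}
Every band-limited FDA for which $\mathbf T$ almost surely has full column rank satisfies
\[
\E\frac1{[J_k^{-1}]_{yy}}\le\frac14\Big(1-\frac{(K-1)(L+1)}{LN}\Big).
\]
For $\kappa<L/(L+1)$ and $M\to\infty$, the array (\ref{eq:reversed}) with $\gamma=\gamma_e$ attains this bound asymptotically.
\end{corollary}

\pf We use the notation of Appendix \ref{ap:conc}. The left side is at most $\E[G_k^0]_{yy}$, which by (\ref{eq:gram}) and (\ref{eq:mean}) is at most $\E\tr P_{-k}^0/(8LN)$. Full rank gives $\tr P^0_{-k}=2LN-(K-1)D$. For $\mu_{\gamma_e}$ we have $\lambda=\frac12$, a diagonal $\Sigma$, and $\Sigma_{yy}=\frac14$. Theorem \ref{th:crb} and bounded convergence finish the proof. \done

\section{Signal Processing Methods}
\label{sec:proc}

\subsection{Linear Tracking Update}

Suppose that a predicted scene, distributed as in Section \ref{sec:model} with deterministic norms $\|s_k\|$, is known. The true amplitudes are $s_k+u_k$, and the true positions are $\xi_k+v_k/(2\pi\|s_k\|)$. The vector $\delta$ is independent of the prediction and follows the prior of Section \ref{sec:perf}. Subtract the predicted echo from the data, and let $e$ be the image of the residual under $y\mapsto(y,y^*)/\sqrt2$. Set
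\[
\hat\delta=N^{-1/2}(\eta+\mathbf T^H\mathbf T)^{-1}\mathbf T^He .
\]

\begin{corollary}
Assume the hypotheses of Theorem \ref{th:crb}(a), band-limited carriers, and $N\min_k\|s_k\|^2/\sigma^2\to\infty$. Let $\Delta_k$ be the resulting error in the position of target $k$. Then
\[
\lim_{\eta\downarrow0}\lim_{N\to\infty}\frac1K\sum_k\frac{8\pi^2N\|s_k\|^2}{\sigma^2}\,\E\Delta_k\Delta_k^T=(\nu\Sigma)^{-1}.
\]
\end{corollary}

\pf In the linearized model, block $k$ of the error covariance is $\frac{\sigma^2}{2N}(\eta+G_k^\eta)^{-1}$. Lemma \ref{le:fp} and Appendix \ref{ap:crb} give the stated limit for its position block.

At each element, the linearization remainder of target $k$ is at most $C\|\delta_k\|^2/\|s_k\|$. The remainders are independent over $k$. They have mean zero, because they change sign with $(\omega_k,u_k)$. Their sum thus has mean squared norm at most $CKN(\sigma^2/N)^2/\min_k\|s_k\|^2$. The map $e\mapsto\hat\delta$ has norm at most $(4N\eta)^{-1/2}$. The remainders therefore contribute $o(\sigma^2/N)$ per target to the squared error, and the cross terms are negligible by the Cauchy-Schwarz inequality. \done

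\subsection{Maximum Likelihood}

\begin{corollary}
Consider the continuous uniform or Gaussian RFDA of Corollary \ref{co:rfda}, with i.i.d. $s_k\sim\mathcal{CN}(0,I)$ and $\kappa<L/(L+1)$. With probability tending to one, the array and scene have the following property. Take the ML estimate over a compact parameter set with positions in $[0,1]^2$ that contains the scene in its interior. As $\sigma\to0$, after relabeling, $(\hat\xi_k-\xi_k)/\sigma$ converges in law to $\mathcal N(0,\mathrm{CRB}_k/\sigma^2)$.
\end{corollary}

\pf Let $\Psi$ map a scene to the noiseless data of the first $N-2$ elements. Apply (\ref{eq:G0}) to this subarray at a load between $\kappa$ and $L/(L+1)$. With probability tending to one over its carriers, some scene has at least $K$ targets with $G_k^0\succ0$. The columns belonging to these targets are linearly independent. By analyticity, $\Psi$ is an immersion outside a null set $\mathcal Z\subset\mathbb R^{KD}$.

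The set $\Psi(\mathcal Z)$ has zero $KD$-dimensional Hausdorff measure, and $\Psi$ is locally bi-Lipschitz off $\mathcal Z$. So for almost every scene, its fiber under $\Psi$ avoids $\mathcal Z$ and is countable. The last two carriers are independent of this fiber and have densities. Almost surely, a member of the fiber matches the last two elements only if it matches them identically in $m$, since the mismatch is analytic in $m$. The true ranges are distinct, so linear independence of exponentials forces the same ranges. It also forces the same values of $e^{j2\pi\tilde nq_k}s_k$ for two consecutive $n$, and these determine $q_k$ and $s_k$.

Thus the scene is unique up to relabeling, and compactness gives consistency as $\sigma\to0$. Since the derivative is injective, the error is $O(\sigma)$ in probability. Linearizing the normal equations gives the Gaussian limit. \done

\section{Conclusion}
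\label{sec:concl}

For uniform random scenes and fixed $L$, the profile of a ridge-free FDA determines its limiting CRB through a Student-$t$ scatter matrix. For band-limited arrays with a given profile, being ridge-free is exactly the condition for asymptotic Bayesian D-optimality. For a given symmetric histogram, the reversed RFDA has the best profile. These criteria are local and do not penalize false peaks. We have not obtained the SNR at which ML reaches the bound, nor an efficient method for acquiring $\kappa N$ targets without a prediction.

\appendices

\section{Concentration}
\label{ap:conc}

In this appendix the targets are independent, and each may be actual or ideal. We assume $K\le2\kappa N$. For the estimates, we also assume that the $z_n$ are bounded. Constants depend only on this bound and on $L,\eta,\kappa$. No relation between the $z_n$ and the phases is used.

Index the rows of $T_k$ by $(n,\epsilon,l)$, where $\epsilon=\pm1$ marks conjugation and $l$ is the snapshot. Express $u_k$ in a real orthonormal basis whose last vector is $j\omega_k$. For $f\in\mathbb R^N$, let $D_f$ multiply the rows of element $n$ by $f_n$. Then (\ref{eq:T}) gives
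\begin{equation}
\label{eq:gram}
T_k^HD_fT_k=\cG\Big(\frac1N\sum_nf_n\bar z_n\bar z_n^T\Big),\qquad\cG(H):=H_{00}I_{2L-1}\oplus H .
\end{equation}
In particular, $\|T_k\|_F\le C$.

Put $P^\eta=\eta(\eta+\sum_kT_kT_k^H)^{-1}$. It increases with $\eta$ and satisfies $0\preceq P^\eta\preceq I$. Its limit $P^0$ is the projection onto the orthogonal complement of all the columns. A subscript $-k$ omits target $k$, and $G_k^\eta=T_k^HP_{-k}^\eta T_k$. We drop the superscript when $\eta>0$ is fixed. The Woodbury identity gives
\begin{align}
P_{-k}-P&=P_{-k}T_k(\eta+G_k)^{-1}T_k^HP_{-k},\label{eq:w1}\\
I-P&=\sum_kT_k(\eta+G_k)^{-1}T_k^HP_{-k}.\label{eq:w2}
\end{align}
The $k$th diagonal block of $(\eta+\mathbf T^H\mathbf T)^{-1}$ is $(\eta+G_k)^{-1}$. Minimizing the quadratic form of $G_k^0$ over $u_k$ gives that of $J_k$.

The law of $T_kT_k^H$ is invariant under two families of unitary conjugations. The first multiplies row $(n,\epsilon,l)$ by $e^{j\epsilon\tilde n\tau}$, which for an actual target shifts $q_k$ modulo one. The second applies a common $L\times L$ unitary matrix to the snapshots for $\epsilon=1$, and its conjugate for $\epsilon=-1$. An invariant matrix is diagonal and does not depend on $l$. Using also the symmetry between conjugate rows, we get
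\begin{equation}
\label{eq:mean}
\E P^\eta=D_w\ \text{ for some }w\in[0,1]^N\ \ (\eta\ge0),\qquad \E T_kT_k^H=D_f\ \text{ with }f_n=\frac{2L+\|z_n\|^2}{2LN}.
\end{equation}

The Efron-Stein inequality \cite[Ch.~3]{blm} states that $\V Z\le\sum_k\E|Z-Z_k|^2$ when $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$th one. For a deterministic matrix $B$, (\ref{eq:w1}) gives $|\tr B(P_{-k}-P)|\le C\|BP_{-k}T_k\|_F$. By (\ref{eq:mean}), the mean square of the right side is at most $C\|B\|_F^2/N$. Hence
\begin{equation}
\label{eq:ES}
\V\tr(BP)\le C\|B\|_F^2 .
\end{equation}

\begin{lemma}
\label{le:conc}
Let $T$ belong to a target independent of $P$, and let $f\in[-1,1]^N$ be deterministic. Then $\E\|T^H(P-\E P)D_fT\|_F^2$ is at most $C\sqrt\varrho$ if this target is actual, and at most $C/N$ if it is ideal.
\end{lemma}

\pf Put $\tilde P=P-\E P$, so that $\|\tilde P\|_F^2\le2LN$. Condition on the vector $\omega$ of the target. Each entry of the matrix in question is a sum of $4L^2$ expressions
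\begin{equation}
\label{eq:qf}
\sum_{n,n'}c_{nn'}\tilde P_{(n,\epsilon,l),(n',\epsilon',l')}\,e^{j(\epsilon'\theta_{n'}-\epsilon\theta_n)},\qquad|c_{nn'}|\le C/N,
\end{equation}
with deterministic $c_{nn'}$. It suffices to bound one of them.

Suppose the target is actual. Give the pair $(n,n')$ the integer lag $\epsilon'\tilde n'-\epsilon\tilde n$ and the frequency $\varphi=\epsilon'm_{n'}-\epsilon m_n$. A \emph{bin} consists of the pairs with a common lag and a common value of $\lfloor2\varphi\rfloor$. Two pairs in one bin contribute at least $\sinc^2(1/2)=4/\pi^2$ to the sum in (\ref{eq:energy}). Therefore
\begin{equation}
\label{eq:bins}
\sum_{\rm bins}|{\rm bin}|^2\le\tfrac{\pi^2}4N^3\varrho .
\end{equation}
Call a bin \emph{heavy} if it has more than $N\sqrt\varrho$ pairs, and \emph{light} otherwise. Split (\ref{eq:qf}) accordingly. Within each part, different lags are orthogonal after averaging over $q$.

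The function $\frac{\pi^2}4\sinc^2(p-\frac12)$ is at least one on $[0,1]$, and its Fourier transform vanishes outside $(-1,1)$. For any coefficients $a_i$ attached to the pairs of one lag, it follows that
\[
\int_0^1\Big|\sum_ia_ie^{j2\pi\varphi_ip}\Big|^2dp\le C\sum_{|\varphi_i-\varphi_{i'}|<1}|a_i||a_{i'}|\le C\sum_{\rm bins}\Big(\sum_{i\in\rm bin}|a_i|\Big)^2 .
\]
By Cauchy-Schwarz, the light part has mean square at most $CN\sqrt\varrho\cdot N^{-2}\E\|\tilde P\|_F^2\le C\sqrt\varrho$.

For fixed $p$, the heavy part of one lag has the form $\tr(B\tilde P)$. Here $\|B\|_F^2$ is at most $C/N^2$ times the number of heavy pairs at that lag. By (\ref{eq:bins}), there are at most $CN^2\sqrt\varrho$ heavy pairs in total. Summing (\ref{eq:ES}) over the lags bounds the mean square of the heavy part by $C\sqrt\varrho$.

Suppose the target is ideal. The terms with $(n,\epsilon)=(n',\epsilon')$ are bounded together by (\ref{eq:ES}), which gives $C/N$. Among the other terms, each character of the independent phases occurs at most twice. Orthogonality bounds their mean square by $CN^{-2}\E\|\tilde P\|_F^2\le C/N$. \done

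\section{The Regularized Limit}
\label{ap:fp}

For a $3\times3$ matrix $H\succeq0$, consider the equation
\begin{equation}
\label{eq:fp}
H=\int w(z)\,\bar z\bar z^Td\mu,\qquad w(z)=\frac1{1+\frac\kappa{2L}\ell(z)},\qquad\ell(z)=\frac{2L-1}{\eta+H_{00}}+\bar z^T(\eta+H)^{-1}\bar z .
\end{equation}

\begin{lemma}
\label{le:fp}
Let the arrays have profile $\mu$. For $\eta>0$, equation (\ref{eq:fp}) has a unique solution $H_\eta$. For $\eta=0$, it has at most one positive definite solution. If $\eta>0$ and the targets are all ideal, or are all actual with $\varrho\to0$, then $\E\|G_1^\eta-\cG(H_\eta)\|_F\to0$.
\end{lemma}

\pf \emph{Uniqueness.} Two solutions $H,H'$ have the same range, since their weights are positive. Let $\tau$ be minimal with $H\preceq\tau H'$. If $\tau>1$, then $\ell\ge\ell'/\tau$, so $w<\tau w'$ everywhere. Then $\tau H'-H$ is positive definite on the common range, which contradicts minimality. Hence $H\preceq H'$, and equality follows by symmetry.

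\emph{Bounded $z_n$.} Write $\E P_{-1}=D_w$ and $H^N=N^{-1}\sum_nw_n\bar z_n\bar z_n^T$. Let $\ell^N$ be the function $\ell$ formed with $H^N$. By Lemma \ref{le:conc} and (\ref{eq:gram}), $G_1-\cG(H^N)\to0$ in mean square. Multiply (\ref{eq:w2}) by $D_f$ and take expected traces. Since $P_{-1}-P$ has rank at most $D$,
\[
2L\sum_nf_n(1-w_n)+O(1)=K\,\E\tr\big[(\eta+G_1)^{-1}T_1^HP_{-1}D_fT_1\big]=\kappa\sum_nf_nw_n\ell^N(z_n)+o(N).
\]
The last step uses Lemma \ref{le:conc} for both factors, and is uniform in $f\in[-1,1]^N$. Choosing the signs of the $f_n$ gives
\[
\frac1N\sum_n\Big|w_n-\frac1{1+\frac\kappa{2L}\ell^N(z_n)}\Big|\le\frac1N\sum_n\Big|1-w_n-\frac\kappa{2L}w_n\ell^N(z_n)\Big|\longrightarrow0 .
\]
Every subsequential limit of the bounded sequence $H^N$ therefore solves (\ref{eq:fp}). Uniqueness gives convergence. The ideal case proves existence with no condition on $\varrho$.

\emph{General $z_n$.} Convergence of second moments makes the $\|z_n\|^2$ uniformly integrable. By (\ref{eq:mean}), for $0\preceq Q\preceq I$ independent of $T_1$,
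\begin{equation}
\label{eq:ui}
\E\tr(T_1^HQT_1)\to0\quad\text{as }\E\tr Q/N\to0,\text{ uniformly in }N .
\end{equation}
Clip each $y_n$ to $[-R,R]$ in (\ref{eq:T}), leaving the phases unchanged. As $R\to\infty$, the fraction of clipped elements and the change of $T_1$ in Frobenius norm tend to zero, uniformly in $N$. The change of $P_{-1}$ has norm at most one, and its rank is at most $4L$ times the number of clipped elements. Applying (\ref{eq:ui}) to its absolute value shows that $G_1$ changes by a uniformly small amount in mean. As $R\to\infty$, every subsequential limit of the clipped solutions solves (\ref{eq:fp}) for $\mu$, by dominated convergence. Uniqueness completes the proof. \done

\section{Proof of Theorem \ref{th:crb}}
\label{ap:crb}

Since $G_1^\eta$ increases with $\eta$, so do $H_\eta$ and the weight $w_\eta$ in (\ref{eq:fp}). Let $H_0$ and $w_0$ be their limits as $\eta\downarrow0$, and put $h_\eta=[H_\eta]_{00}$. Dominated convergence gives $H_0=\int w_0\bar z\bar z^Td\mu$. For a set $E$, let $H^E_\eta=\int_Ew_\eta\bar z\bar z^Td\mu$. Integrating $1-w=\frac\kappa{2L}w\ell$ gives
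\begin{equation}
\label{eq:balance}
\int_E(1-w_\eta)\,d\mu=\frac\kappa{2L}\Big\{\frac{(2L-1)[H_\eta^E]_{00}}{\eta+h_\eta}+\tr\big[(\eta+H_\eta)^{-1}H_\eta^E\big]\Big\}.
\end{equation}
Taking $E=\mathbb R^2$ shows that $h_0\ge\nu$, with equality if $H_0\succ0$.

\emph{Step 1: $H_0\succ0$ if and only if $\kappa<\kappa_c$.}
Suppose $H_0\succ0$. Then $\nu=h_0>0$. Let $F$ be a line of mass $\lambda$, and let $E$ be its complement. Since $H_0^F\preceq H_0$ has rank at most two, $\tr(H_0^{-1}H_0^E)\ge1$. In particular, $\int_Ew_0\,d\mu>0$. Now (\ref{eq:balance}) gives $1-\lambda>\kappa/(2L)$, so $\kappa<\kappa_c$.

Conversely, suppose that $\kappa<\kappa_c$ and $H_0$ is singular. The measure $w_0\mu$ has mass $h_0\ge\nu>0$ and is concentrated on a line $F$. It has no atoms, so $H_0$ has rank two. For the complement $E$ of $F$, we have $H_\eta^E\to0$. The three eigenvalues of $(\eta+H_\eta)^{-1}H_\eta^E$ lie in $[0,1]$. Two of them tend to zero, by the Courant-Fischer principle on the range of $H_0$. Hence (\ref{eq:balance}) gives $1-\lambda\le\mu(E)\le\kappa/(2L)$, a contradiction.

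\emph{Step 2: removing the regularization.}
Let $\kappa<\kappa_c$ and $Q=P_{-1}^\eta-P_{-1}^0$, so that $0\preceq Q\preceq I$. Counting columns gives $\tr P_{-1}^0\ge2LN-KD$. Lemma \ref{le:fp}, (\ref{eq:gram}), and (\ref{eq:mean}) give $\E\tr P_{-1}^\eta/(2LN)\to h_\eta$. Thus
\[
\limsup_{N\to\infty}\frac{\E\tr Q}{2LN}\le h_\eta-\nu,
\]
and the right side tends to zero with $\eta$. Apply (\ref{eq:ui}) to $G_1^\eta-G_1^0=T_1^HQT_1\succeq0$. Letting $N\to\infty$ and then $\eta\downarrow0$, we obtain
\begin{equation}
\label{eq:G0}
G_1^0\longrightarrow\cG(H_0)\succ0\quad\text{in probability.}
\end{equation}

\emph{Step 3: identifying the limit.}
Any $H\succ0$ with $H_{00}=\nu$ can be written as
\[
H=\nu\begin{bmatrix}1&b^T\\b&\Sigma+bb^T\end{bmatrix},\qquad\Sigma\succ0 .
\]
At $\eta=0$, this gives $\ell=(2L+r)/\nu$ and $w=\nu(\alpha+2)/(\alpha+r)$. So (\ref{eq:fp}) is equivalent to (\ref{eq:student}) together with $\int\frac{\alpha+2}{\alpha+r}d\mu=1$. This last condition is redundant. Indeed, multiplying the second equation of (\ref{eq:student}) by $\Sigma^{-1}$ and taking the trace gives $\int\frac{(\alpha+2)r}{\alpha+r}d\mu=2$, which is equivalent to it.

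Hence $H_0$ provides a solution of (\ref{eq:student}), and Lemma \ref{le:fp} gives uniqueness. The Schur complement of the amplitude block in $\cG(H_0)$ is $\nu\Sigma$. Part (a) now follows from (\ref{eq:G0}) and (\ref{eq:crb}).

\emph{Step 4: divergence.}
If $\kappa\ge\kappa_c$, then $H_0$ is singular. It has a null vector $(a,v)$ with $\|v\|=1$. Indeed, a null vector with $v=0$ forces $h_0=0$, and then $H_0=0$. Since $G_1^0\preceq G_1^\eta$, the number $v^TJ_1v$ is at most the quadratic form of $G_1^\eta$ at $(0,a,v)$. By Lemma \ref{le:fp}, this form converges in mean to that of $H_\eta$ at $(a,v)$, which tends to zero with $\eta$. This proves (b). \done

\section{Proof of Theorem \ref{th:info}}
\label{ap:info}

\emph{Step 1: replacing one target at a time.}
Put $\psi(G)=\log\det(I+G/\eta)$. Adding a target with matrix $T$ to a scene with matrix $P$ increases the log-determinant by $\psi(G)$, where $G=T^HPT$. On the set $0\preceq G\preceq CI$, the Hessian of $\psi$ lies between two negative constants. Therefore
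\begin{equation}
\label{eq:jensen}
c\,\E\|G-\E G\|_F^2\le\psi(\E G)-\E\psi(G)\le C\,\E\|G-\E G\|_F^2 .
\end{equation}

Let the scene contain $i$ actual and $K-1-i$ ideal targets. By (\ref{eq:gram}) and (\ref{eq:mean}), $T^H(\E P)T$ is a deterministic matrix. It equals $\E G$ whether the added target is actual or ideal. Let $V_i=\E\|G-\E G\|_F^2$ when the added target is actual. When it is ideal, this quantity is at most $C/N$ by Lemma \ref{le:conc}. Applying (\ref{eq:jensen}) to both cases and telescoping gives
\begin{equation}
\label{eq:telescope}
c\sum_{i=0}^{K-1}V_i-C\le\cI^{\rm id}-\cI\le C\sum_{i=0}^{K-1}V_i .
\end{equation}
Lemma \ref{le:conc} gives $V_i\le C\sqrt\varrho$, which proves the upper bound in (\ref{eq:twosided}).

\emph{Step 2: a ridge forces fluctuations.}
Let $t$ be the position of the added actual target. Let $U$ and $U_k$ be the $2L$ amplitude columns of $T$ and $T_k$. Put $X=\tr(U^HPU)$, which depends on the added target only through $t$. Then $V_i\ge\E\V(X\mid t)/(2L)$.

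For an actual target $k$ of the scene, define
\[
d_k=\E\big[\tr U^H(P_{-k}-P)U\ \big|\ t,t_k,\omega_k\big].
\]
Given $t$, the projections of $X-\E[X\mid t]$ onto functions of single targets are orthogonal. Since $P_{-k}$ does not depend on target $k$, the $k$th projection is $\E[d_k\mid t]-d_k$. Bessel's inequality gives
\begin{equation}
\label{eq:hajek}
\V(X\mid t)\ge\sum_{k\ \rm actual}\big(\E[d_k^2\mid t]-\E[d_k\mid t]^2\big).
\end{equation}
By (\ref{eq:w1}) and (\ref{eq:mean}), $0\le\E[d_k\mid t]\le C/N$.

Write $\E P_{-k}=D_w$. Operator convexity of the inverse and (\ref{eq:mean}) give $w_n\ge c$ for every $n$. Using (\ref{eq:w1}), the bound $G_k\preceq CI$, and Jensen's inequality, we get
\[
d_k\ge c\,\|U^HD_wU_k\|_F^2=2Lc\,\Big|\frac1N\sum_nw_ne^{j(\theta_n(t_k)-\theta_n(t))}\Big|^2 .
\]
Square this and expand as in (\ref{eq:energy}). Every term of the expectation is nonnegative, and every weight is at least $c$. Hence $\E d_k^2\ge c\varrho/N$. By (\ref{eq:hajek}),
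\[
V_i\ge i\,(c\varrho/N-C/N^2).
\]
Inserting this in (\ref{eq:telescope}) proves the lower bound in (\ref{eq:twosided}).

\emph{Step 3: the ideal value.}
For a function $w$ with bounded logarithm, put
\[
H(w)=\int w\,\bar z\bar z^Td\mu,\qquad\mathcal A(w)=\psi(\cG(H(w))),\qquad\mathcal B(w)=2L\int\phi(w)\,d\mu .
\]
Let $w^\tau$ be the weight in (\ref{eq:fp}) at load $\tau$. Add the ideal targets one by one. Lemma \ref{le:fp} and bounded convergence give $\cI^{\rm id}/N\to\int_0^\kappa\mathcal A(w^\tau)\,d\tau$.

By the Cauchy-Binet formula, $e^{\mathcal A}$ is a positive mixture of exponentials of linear functionals of $\log w$. So $\tau\mathcal A+\mathcal B$ is convex in $\log w$. Its gradient in that variable is $\tau w\ell+2L(w-1)$, which vanishes at $w^\tau$. Thus $w^\tau$ is a minimizer.

The function $\tau\mapsto\min_w(\tau\mathcal A+\mathcal B)$ is concave, tends to zero as $\tau\downarrow0$, and has supergradient $\mathcal A(w^\tau)$. It follows that
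\[
\int_0^\kappa\mathcal A(w^\tau)\,d\tau=\min_w\{\kappa\mathcal A(w)+\mathcal B(w)\}.
\]
Finally, use $\log\det(I+H/\eta)=\min_{A\succ0}\{\tr AH+\tr\phi(\eta A)\}$ and its scalar version for $H_{00}$. Exchange the two minimizations and apply $\min_{w>0}\{xw+\phi(w)\}=\log(1+x)$ pointwise. The result is (\ref{eq:Phi}), with the minimum attained at $a=(\eta+[H_\eta]_{00})^{-1}$ and $A=(\eta+H_\eta)^{-1}$. The remaining assertions follow from (\ref{eq:twosided}). \done

\end{document}
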